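# The Price of Reusing a Random Projection in LSPI

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether least-squares policy iteration (LSPI) with random projections needs a new projection at every iteration. We work in the large-sample limit, in finite ergodic MDPs with bounded concentrability whose value functions are linear with bounded norm. Let $d$ be the projected dimension and $N\ge d^4$ the number of states. For a fixed discount factor, and until the loss saturates, the worst-case loss is of order $\sqrt{1/d}$ with independent Gaussian projections and of order $\sqrt{\log N/d}$ with a single one. Using each projection only twice is already as bad as never redrawing it. For LSPI without truncation, the upper and lower bounds also match in the horizon and the concentrability. The lower bound uses a slowly mixing two-action MDP and an unfavorable initial policy. With exponentially many states, it gives a constant loss even when $d$ is a constant fraction of the original dimension.

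## 1 Introduction

Least-squares temporal difference learning (LSTD) evaluates a policy in a linear function space, and LSPI alternates it with greedy improvement. When there are too many features, Ghavamzadeh, Lazaric, Maillard and Munos [4] proposed running LSTD on $d$ random linear combinations of them. They showed that this adds an error of order $1/\sqrt d$, up to a logarithm of the sample size, whatever the number of states. They then propagated this error through policy iteration, for an algorithm called LSPI-RP.

Their argument applies the Johnson-Lindenstrauss lemma to the states visited by the policy, so these states must be independent of the projection. In policy iteration this calls for a new projection at each step. The simplest implementation instead draws the features once and then runs ordinary LSPI. Every policy after the first then depends on the projection, and so does the distribution on which it is evaluated.

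Later work on projected LSTD, such as the analysis with eligibility traces by Li et al. [10], concerns a fixed policy. Lower bounds for approximate policy iteration use adversarial errors (Bertsekas and Tsitsiklis [2, Example 6.4], Lesner and Scherrer [9]) or a fixed state aggregation (Russo [13], who also treats on-policy weights). Outside reinforcement learning, Hardt and Woodruff [5] showed that an adaptive adversary can defeat a linear sketch, and Ma et al. [11] analyzed the benefit of fresh sketches in an iterative ridge solver. To our knowledge, no lower bound for LSPI-RP was known, nor any guarantee for a reused projection that accounts for this dependence.

In this paper we determine the cost of reuse in the large-sample limit, under the assumptions of Section 2. Let $H=1/(1-\gamma)$, let $\Gamma$ be the concentrability, and let $m$ be the norm bound. In the range of Corollary 1, the worst-case loss without truncation is of order

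$$H^2\sqrt\Gamma\,m\sqrt{1/d}\quad\text{with fresh projections},\qquad H^2\sqrt\Gamma\,m\sqrt{\log N/d}\quad\text{with reuse}.$$

The main result is the second lower bound. It involves no adaptive adversary, since the MDP is fixed before the projection is drawn. One greedy step is enough to steer the chain to states on which that projection is inaccurate.

Section 3 describes the algorithm, Section 4 gives the upper bounds, and Section 5 gives the lower bounds.

## 2 Preliminaries

We consider an MDP with state space $\mathcal X$ of size $N$, a finite action space $\mathcal A$, discount factor $\gamma\in[1/2,1)$, and rewards bounded in absolute value by $V_{\max}/H$. A deterministic policy $\pi$ has transition matrix $P^\pi$, Bellman operator $\mathcal T^\pi$, and value function $V^\pi$. The optimal value function is $V^*$.

We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $\ell_2(\rho)$, and $\|\cdot\|$ for the Euclidean and spectral norms. The loss of $\pi$ is $\|V^*-V^\pi\|_\sigma$ for a given distribution $\sigma$. The feature map is $\phi:\mathcal X\to\mathbb R^D$. The letters $c,C,d_0$ denote positive universal constants.

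**Assumption 1.** *Every $P^\pi$ is irreducible and aperiodic, with stationary distribution $\rho^\pi$.*

**Assumption 2.** *For every $\pi$, we have $V^\pi=\phi^\top\alpha^\pi$ with $\|\alpha^\pi\|\max_x\|\phi(x)\|\le m$.*

**Assumption 3.** *We have $(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}\chi(t)\le\Gamma$, where*

$$\chi(t)=\max_{\pi_1,\dots,\pi_t}\ \max_x\ \frac{(\sigma P^{\pi_1}\cdots P^{\pi_t})(x)}{\min_\pi\rho^\pi(x)}.$$

The number $\Gamma$ plays the role of the product $CC_{\sigma,\mu}$ in Theorem 3 of [4], with lower-bounding distribution $\mu\propto\min_\pi\rho^\pi$. In our notation, the projection term in that theorem is $H^{5/2}\sqrt\Gamma\,m/\sqrt d$ times a logarithmic factor. There $m$ is further bounded through the smallest eigenvalue of a Gram matrix. That bound is never below $V_{\max}\sqrt D$, so we keep $m$ explicit.

## 3 LSPI with Fresh and Reused Projections

A matrix $A\in\mathbb R^{d\times D}$ defines the space $\mathcal G(A)=\{\phi^\top A^\top\beta:\beta\in\mathbb R^d\}$. We call a random $A$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/d)$. As the length of the sample path grows, the LSTD estimate for $\pi$ converges to the unique $\hat V\in\mathcal G(A)$ such that

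$$\langle\hat V-\mathcal T^\pi\hat V,\ g\rangle_{\rho^\pi}=0\qquad\text{for all }g\in\mathcal G(A).\tag{1}$$

We use this limit throughout, so all error is due to the projection.

LSPI-RP starts from a policy $\pi_0$ that is greedy for a function $V_{-1}$. At iteration $k\ge0$, it solves Eq. 1 for $(\pi_k,A_k)$ and lets $\pi_{k+1}$ be greedy for the solution. The *truncated* version, which is the one in [4], first clips the solution to $[-V_{\max},V_{\max}]$. We compare three schedules of Gaussian matrices.

- **Fresh:** the $A_k$ are independent.
- **Paired:** the $A_{2i}$ are independent, and $A_{2i+1}=A_{2i}$.
- **Single:** all the $A_k$ are equal.

## 4 Upper Bounds

Let $\tau\ge1$ be a time at which every policy, from every initial state, is within total variation distance $1/4$ of stationarity.

**Theorem 1.** *Under Assumptions 1–3, LSPI-RP without truncation satisfies*

$$\mathbb E\|V^*-V^{\pi_K}\|_\sigma\le CH^2\sqrt\Gamma\,m\sqrt{\Lambda/d}+2\gamma^KV_{\max}.$$

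*Here $\Lambda=1$ for the fresh schedule, and $\Lambda=\min\{\log(2N),\ \tau\log(2|\mathcal A|)\}$ for Gaussian matrices with any joint law. With truncation, the same holds with $H^{5/2}$ in place of $H^2$.*

We need two lemmas, whose arguments are standard. The first is a form of Céa's lemma. The second follows the error propagation in [1, 7].

**Lemma 1.** *Let $\hat V$ solve Eq. 1, and let $\varepsilon=\min_{g\in\mathcal G(A)}\|V^\pi-g\|_{\rho^\pi}$. Then $\|\hat V-\mathcal T^\pi\hat V\|_{\rho^\pi}\le2\varepsilon$. The Bellman residual of the clipped solution has norm at most $2\sqrt{2H}\,\varepsilon$.*

*Proof.* All norms in this proof are in $\ell_2(\rho^\pi)$. Let $e=V^\pi-\hat V$ and $L=I-\gamma P^\pi$. Then $Le=\mathcal T^\pi\hat V-\hat V$ is orthogonal to $\mathcal G(A)$. Since $\|P^\pi e\|\le\|e\|$,

$$\|Le\|^2=2\langle e,Le\rangle-\|e\|^2+\gamma^2\|P^\pi e\|^2\le2\langle e,Le\rangle\le2\varepsilon\|Le\|.$$

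This gives the first claim. It also gives $\|e\|^2\le H\langle e,Le\rangle\le2H\varepsilon^2$. The second claim follows because clipping does not increase $|e|$, and $\|L\|\le2$. □

**Lemma 2.** *Let $\pi_{k+1}$ be greedy for $V_k$, and let $b_k=V_k-\mathcal T^{\pi_k}V_k$. Then*

$$\mathbb E\|V^*-V^{\pi_K}\|_\sigma\le2H^2\sqrt\Gamma\,\max_{k<K}\mathbb E\|b_k\|_{\rho^{\pi_k}}+2\gamma^KV_{\max}.$$

*Proof.* Write $\Delta_k=V^*-V^{\pi_k}\ge0$ and $P_k=P^{\pi_k}$, and let $P_*$ be the matrix of an optimal policy. Greediness gives

$$\Delta_{k+1}\le\gamma P_*(V^*-V_k)+\gamma P_{k+1}(V_k-V^{\pi_{k+1}}),\qquad V_k-V^{\pi_{k+1}}\le(I-\gamma P_{k+1})^{-1}b_k.$$

Also $V_k-V^{\pi_k}=(I-\gamma P_k)^{-1}b_k$. Hence

$$\Delta_{k+1}\le\gamma P_*\Delta_k+\gamma\big[P_*(I-\gamma P_k)^{-1}+P_{k+1}(I-\gamma P_{k+1})^{-1}\big]|b_k|.$$

Unroll the recursion and expand the inverses. Besides $\gamma^KP_*^K\Delta_0$, we obtain for each $t\ge1$ at most $2t$ terms $\gamma^tQ|b_k|$, where $Q$ is a product of $t$ transition matrices. Jensen's inequality gives $\|Q|b_k|\|_\sigma\le\sqrt{\chi(t)}\,\|b_k\|_{\rho^{\pi_k}}$ and $\sum_tt\gamma^t\sqrt{\chi(t)}\le H^2\sqrt\Gamma$. □

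*Proof of Theorem 1.* Normalize so that $\max_x\|\phi(x)\|=1$. Let $\varepsilon_k$ be the distance from $V^{\pi_k}$ to $\mathcal G(A_k)$ in $\ell_2(\rho^{\pi_k})$. By the lemmas, it suffices to show that $\mathbb E\varepsilon_k\le Cm\sqrt{\Lambda/d}$.

For the fresh schedule, $A_k$ is independent of $\pi_k$. The claim follows from

$$\mathbb E\big(\phi(x)^\top\alpha-\phi(x)^\top A^\top A\alpha\big)^2=\frac{\|\phi(x)\|^2\|\alpha\|^2+(\phi(x)^\top\alpha)^2}{d}.$$

For a general schedule, let $Z$ be the set of vectors $\sum_x\rho^\pi(x)f(x)\phi(x)$, over all $\pi$ and all $f$ with $\|f\|_{\rho^\pi}\le1$. Take $f$ to be the normalized component of $V^{\pi_k}$ orthogonal to $\mathcal G(A_k)$. This gives a point $z\in Z\cap\ker A_k$ with $\varepsilon_k=z^\top\alpha^{\pi_k}\le m\|z\|$.

The $M^*$ bound [14, Theorem 9.4.2] states that for a bounded set $Z$ and a Gaussian matrix $A$,

$$\mathbb E\,\mathrm{diam}(Z\cap\ker A)\le\frac C{\sqrt d}\,\mathbb E\sup_{z\in Z}\xi^\top z,\qquad\xi\sim\mathcal N(0,I).$$

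Here $0\in Z$, and the supremum equals $\max_\pi\|\psi\|_{\rho^\pi}$, where $\psi=\phi^\top\xi$. Its expectation is at most $\mathbb E\max_x|\psi(x)|\le\sqrt{2\log(2N)}$.

For the bound in $\tau$, we compare with uniformly random actions, as in [6]. Let $\nu_i$ be the law of the state after $i\tau$ such actions from a fixed state. For every policy $\pi$ and set $E\subseteq\mathcal X$,

$$\rho^\pi(E)\le2^{-i}+|\mathcal A|^{i\tau}\nu_i(E).$$

Take $E=\{\psi^2>t\}$, so that $\mathbb E\nu_i(E)\le2e^{-t/2}$, and take $i=\lfloor t/(4\tau\log(2|\mathcal A|))\rfloor$. Integrating over $t>0$ gives $\mathbb E\max_\pi\|\psi\|_{\rho^\pi}^2\le C\tau\log(2|\mathcal A|)$. □

## 5 Lower Bounds

The factor $\log N$ above comes from a bound over all policies at once. We now show that the policies LSPI-RP actually visits attain it.

**Theorem 2.** *Let $\gamma\in[1/2,1)$, $\Gamma\ge6$, $0<V_{\max}\le m$, $d\ge d_0$, and $\ell\in\{1,\dots,d\}$. There exist*

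- *a two-action MDP with $N\le Cd^32^\ell$ states, $D\in(d,Cd]$ linearly independent features, and a distribution $\sigma$, which satisfy Assumptions 1–3,*
- *an initial function $V_{-1}$, and*
- *a set $\mathcal S$ that contains a Gaussian matrix with probability at least $1-e^{-cd}$,*

*with the following property. Suppose that $A_0,\dots,A_{K-1}\in\mathcal S$, and that either $\ell=1$ or $A_{2i+1}=A_{2i}$ for all $i$. Then LSPI-RP, with or without truncation, satisfies*

$$\|V^*-V^{\pi_K}\|_\sigma\ge c\min\Big\{H^2\sqrt\Gamma\,m\sqrt{\ell/d},\ \ V_{\max}\min\big(1,\sqrt{\Gamma/H}\big)\Big\}.\tag{2}$$

For the single schedule, Eq. 2 therefore holds for all $K$ simultaneously, with probability at least $1-e^{-cd}$.

The MDP has two main parts. In a three-state *core*, policy iteration cycles between two bad policies as long as one weak feature is underestimated at every second step. The core adapts the stay-or-move mechanism of [2, 13].

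The other part is a *forest* without rewards. Through the projection, the forest acts on the core coefficients as a ridge penalty (see [8] for this effect in regression). A greedy policy descends each tree toward large estimated values. If the projection is then reused, the penalty on the weak feature grows by a factor of order $\ell$.

### 5.1 The MDP

Rescale the rewards so that $m=2$ and hence $V_{\max}\le2$. Set $\delta=10^{-6}$, $\kappa=1/400$, and

$$q=\frac\delta H,\qquad\bar\gamma=\gamma(1-q),\qquad\eta=\min\Big\{\frac q9,\frac1\Gamma\Big\},\qquad\omega=\frac{\eta(2+q)}q\le\frac13,$$

$$\theta=\min\Big\{\sqrt{\frac\ell{\eta d}},\ \frac{\delta V_{\max}}{4H^2}\Big\},\qquad h=\theta\sqrt{\frac{\eta d}\ell}\le1,\qquad c_0=\frac{\kappa H\theta}{100},\qquad c_1=\bar\gamma^2c_0.$$

Note that $\bar\gamma\ge0.4$, $1/H\le1-\bar\gamma\le2/H$, and $H^2\theta\le\delta/2$. A last parameter $\zeta>0$ will be taken small after everything else is fixed. Where no choice is described below, the two actions have the same effect.

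**Core.** The core states are $x_0,x_1,y$. In $x_i$, the action *stay* has reward $-c_i$ and target $x_i$, while *switch* has reward $0$ and target $x_{1-i}$. The chain moves to the target with probability $1-q$. Otherwise it *restarts* at $x_1$ or $y$, with equal probabilities. In $y$, the reward is $\theta$ and the next state is $x_0$.

All rewards outside the core are zero, so $|r|\le H\theta\le V_{\max}/H$. A policy has *type* $i$ if it stays in $x_i$ and switches in $x_{1-i}$.

**Forest.** Let $p$ be the least multiple of $\ell$ with $p\ge d/\delta^3$. Take $p^2$ orthonormal bases of $\mathbb R^p$, to be chosen in Lemma 5, and split each into groups of $\ell$ vectors. This gives $J=p^3/\ell$ groups $(g_{j,1},\dots,g_{j,\ell})$. The orthogonal projections $\Pi_j$ onto their spans satisfy

$$\frac1J\sum_j\Pi_j=\frac\ell pI.\tag{3}$$

Tree $j$ has nodes $(j,\epsilon)$, where $\epsilon\in\{\pm1\}^i$ and $0\le i\le\ell$ is the depth. At an internal node, the action selects a sign. The sign is appended to $\epsilon$ with probability $\zeta^2$, and otherwise the state is unchanged. From a leaf $(j,\epsilon)$, the chain moves to $(j,\epsilon)$ or $(j,-\epsilon)$ with equal probabilities.

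**Links.** There is one more state $o$, which has a self-loop. The following rare jumps override the transitions above:

- from a core state to the forest, with probability $\zeta^3/\omega$;
- from a leaf to $o$, with probability $3\zeta^3$;
- from $o$ to $x_0$, with probability $\zeta^3/(2/3-\omega)$.

A jump to the forest lands on a uniform node with probability $\zeta$, and otherwise on a uniform leaf. There is one exception. If the jump is made from $x_1$ under *stay*, the uniform leaf is replaced with probability $1/2$ by a uniform root.

We set $\sigma(x_0)=\Gamma\eta/2$ and put the remaining mass on $o$.

**Features.** The features form three blocks, each of which vanishes where it is not specified.

- The first block lies in $\mathbb R^3$, with basis $e_0,e_1,e_2$. It equals $e_0$ at $x_0$, $e_1$ at $x_1$, and $\gamma e_0+\theta e_2$ at $y$.
- The second lies in $\mathbb R^p$. It equals $h\ell^{-1/2}\sum_i\epsilon_ig_{j,i}$ at the node $(j,\epsilon)$.
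- The third consists of $\zeta$ times the indicators of $o$ and of the $\ell+1$ depths.

Thus $D=p+\ell+5$ and $N=4+J(2^{\ell+1}-1)$. Each block is linearly independent, and the first is supported on the core. The second is odd in $\epsilon$ and the third is even. All $D$ features are therefore linearly independent.

The *isolated core* is the core with $\zeta=0$. For a given policy, let $\rho$ be its stationary measure of total mass $\omega$. The balance equations give $\rho(y)=\eta$ and $\rho(x_0),\rho(x_1)\ge\eta$ for every policy. For a policy of type $i$,

$$\rho(x_{1-i})=\eta,\qquad\rho(x_i)=\eta(2-q)/q.\tag{4}$$

The value function $V$ of the isolated core has coefficients $\alpha=(V(x_0),V(x_1),1)$ in the first block. Let $M_0$ be the $3\times3$ matrix $\sum_x\rho(x)\phi(x)(\phi-\gamma P^\pi\phi)(x)^\top$ of the isolated core. Its symmetric part is positive semidefinite.

**Lemma 3.** *Assumptions 1–3 hold for all small $\zeta$. Let $\pi$ have type $0$ or $1$, and let $\phi_j\in\mathbb R^p$ be the second feature block of the leaf that $\pi$ reaches from root $j$. As $\zeta\to0$, we have $\alpha^\pi\to(\alpha,0,0)$ and*

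$$\sum_x\rho^\pi(x)\phi(x)(\phi-\gamma P^\pi\phi)(x)^\top\to\mathrm{diag}(M_0,M_1,0),$$

*where*

$$M_1=\frac13\Big[(1-f)\frac{h^2}pI+\frac fJ\sum_j\phi_j\phi_j^\top\Big].\tag{5}$$

*Here $f=0$ for type $0$, and $f\in[1/4,1/2]$ for type $1$.*

*Proof.* Under any policy all states communicate, and $o$ has a self-loop. This gives Assumption 1.

The chain regenerates when it jumps from $o$ to $x_0$. In one cycle it spends expected time $\omega\zeta^{-3}$ in the core, at most $\ell\zeta^{-2}$ at internal nodes, $\zeta^{-3}/3$ at leaves, and $(2/3-\omega)\zeta^{-3}$ at $o$. The stationary masses of these four sets thus tend to $\omega$, $0$, $1/3$ and $2/3-\omega$. On the core, $\rho^\pi$ tends to $\rho$.

Each node is entered with probability at least $\zeta/N$ per cycle, and is then occupied for an expected time of at least $\zeta^{-2}$. For small $\zeta$, its stationary mass is therefore at least $\zeta^2/(2N)$.

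Starting from $\sigma$, the mass at time $t$ is at most $\Gamma\eta/2+3t\zeta^3$ on the core and at most $t\zeta^3/\omega$ on the forest, whatever the actions. So, uniformly in $t$,

$$\chi(t)\le(1+o(1))\max\{\Gamma/2,3\}+O(t\zeta).$$

Since $\Gamma\ge6$, Assumption 3 follows.

On the forest, $V^\pi$ depends only on the depth. There and at $o$, it is $O(\zeta^3)$. The first block spans all functions on the core. Hence, for every policy, $V^\pi=\phi^\top\alpha^\pi$ with $\alpha^\pi\to(\alpha,0,0)$. We have $\|\alpha\|\le1+\delta$ and $\max_x\|\phi(x)\|\to1$, which gives Assumption 2.

The limiting fraction $f$ of jumps that land on a root is $0$ for type $0$. For type $1$ it is $\rho(x_1)/(2\omega)=(2-q)/(4+2q)$. By Eq. 3, the features of a uniform leaf have second moment $h^2I/p$. Finally, $P^\pi\phi\to0$ at every leaf. These facts give Eq. 5. □

### 5.2 The Projection as a Penalty

Let $S_0\in\mathbb R^{3\times d}$ and $S_1\in\mathbb R^{p\times d}$ be the first two row blocks of $\sqrt dA^\top$, and put

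$$W=\frac dp\big(S_0(S_1^\top S_1)^{-1}S_0^\top\big)^{-1}.$$

For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ matrix with i.i.d. standard normal entries lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$ [3]. So for $d\ge d_0$, with probability at least $1-e^{-cd}$, all singular values of $S_0/\sqrt d$ and $S_1/\sqrt p$ lie within $\delta/10$ of $1$. On this event,

$$\|W-I\|\le\delta.\tag{6}$$

Fix such an $A$ and a policy of type $0$ or $1$. The matrix $Q=S_1^\top M_1S_1$ is positive definite. By Lemma 3, as $\zeta\to0$ the LSTD solution converges to the function with coefficients $a=S_0\beta$ in the first block and $S_1\beta$ in the second, where $\beta$ is the unique solution of

$$S_0^\top M_0(S_0\beta-\alpha)+Q\beta=0.$$

We call this function the *limiting solution*. Define the $3\times3$ penalty matrix

$$B=\frac1{\eta\theta^2}\big(S_0Q^{-1}S_0^\top\big)^{-1}.$$

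Multiplying $\beta=Q^{-1}S_0^\top M_0(\alpha-a)$ by $S_0$ gives

$$M_0(a-\alpha)=-\eta\theta^2Ba,\qquad\beta=\eta\theta^2Q^{-1}S_0^\top Ba.\tag{7}$$

Since $\eta\theta^2=h^2\ell/d$, we also have

$$v^\top Bv=\frac d{h^2\ell}\min\big\{w^\top M_1w:\ w=S_1\beta',\ S_0\beta'=v\big\}.\tag{8}$$

From $\phi_j\phi_j^\top\preceq h^2\Pi_j$ and Eqs. 3 and 5, we get $\frac{h^2}{6p}I\preceq M_1\preceq\frac{h^2\ell}{3p}I$. Therefore

$$\frac W{6\ell}\preceq B\preceq\frac W3\preceq I,\qquad\text{and}\qquad B=\frac W{3\ell}\ \text{ for type }0.\tag{9}$$

**Lemma 4.** *The limiting solution $\hat V$ satisfies $|\hat V|<V_{\max}$ on the core, and*

$$|a_0|+|a_1|\le3\delta,\qquad\Big|a_2-\frac1{1+B_{22}}\Big|\le3\delta.\tag{10}$$

*If the policy has type $0$, the greedy actions in the isolated core are those of type $1$. If it has type $1$ and $B_{22}\ge\kappa$, they are those of type $0$. In both cases the preferences are strict.*

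*Proof.* Let $b=\hat V-\mathcal T^\pi\hat V$ on the isolated core, and let $v=Ba$. The first identity in Eq. 7 reads $\sum_x\rho(x)\phi(x)b(x)=-\eta\theta^2v$. Since $b(y)=\theta(a_2-1)$, its three coordinates give

$$1-a_2=v_2,\qquad b(x_0)=\frac\eta{\rho(x_0)}(\gamma\theta v_2-\theta^2v_0),\qquad b(x_1)=-\frac\eta{\rho(x_1)}\theta^2v_1.\tag{11}$$

As $\|v\|\le\|a\|$, we get $|b|\le2\theta\|a\|$. From $\hat V=(I-\gamma P^\pi)^{-1}(r+b)$, it follows that $|\hat V|\le H^2\theta(1+\|a\|)$.

Put $t=|a_0|+|a_1|$, so that $t\le\delta(1+\|a\|)$. The first identity in Eq. 11 gives $|a_2-1/(1+B_{22})|\le t$, and hence $\|a\|\le1+2t$. Together these yield $t\le3\delta$, $\|a\|\le2$, and $|\hat V|\le3H^2\theta<V_{\max}$.

In $x_i$, the estimated advantage of *stay* over *switch* is

$$\bar\gamma(a_i-a_{1-i})-c_i.$$

If it is positive in one state, it is negative in the other. Under a policy of type $i$, the states $x_0$ and $x_1$ have the same next-state law, so

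$$a_{1-i}-a_i=c_i+b(x_{1-i})-b(x_i).$$

For type $0$, Eqs. 4 and 11 give

$$a_1-a_0\ge c_0-4q\theta-2\theta^2>\bar\gamma c_0,$$

because $(1-\bar\gamma)c_0\ge\kappa\theta/100$. Thus $\bar\gamma(a_1-a_0)>c_1$.

For type $1$ with $B_{22}\ge\kappa$, Eq. 10 gives $v_2=1-a_2\ge\kappa/2-3\delta$. Hence

$$a_0-a_1\ge c_1+\gamma\theta(\kappa/2-3\delta)-4\theta^2\ge c_1+\kappa\theta/5.$$

Using $1-\bar\gamma^3\le6/H$, we conclude that

$$\bar\gamma(a_0-a_1)-c_0\ge\bar\gamma\kappa\theta/5-(1-\bar\gamma^3)c_0\ge(0.08-0.06)\kappa\theta>0.\qquad\square$$

### 5.3 The Effect of One Greedy Step

By Eq. 9, the penalty is only of order $1/\ell$ under a policy of type $0$. The next lemma shows that one greedy step raises $B_{22}$ to a constant.

All policies of type $0$ have the same limiting coefficients. Call them $\bar a\in\mathbb R^3$ and $\bar w\in\mathbb R^p$. They depend on $A$, but not on the bases used in the forest. Eqs. 7 and 9 give $\bar w=\frac pdS_1(S_1^\top S_1)^{-1}S_0^\top W\bar a$. Therefore

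$$\|\bar w\|^2=\frac pd\,\bar a^\top W\bar a,\qquad\bar w^\top S_1\beta'=\frac pd\,\bar a^\top WS_0\beta'\quad\text{for all }\beta'.$$

Let $u=\bar w/\|\bar w\|$. By Eq. 10, $\bar a_2\ge1/2-3\delta$ and $|\bar a_0|+|\bar a_1|\le3\delta$. Together with Eq. 6, this shows that

$$\|\bar w\|\le3\sqrt{p/d},\qquad u^\top S_1\beta'\ge\tfrac12\sqrt{p/d}\quad\text{whenever }S_0\beta'=e_2.\tag{12}$$

Call tree $j$ *regular* if $\|\Pi_ju\|^2\le16\ell/p$. Call a policy *steered* if, at depth $i-1$ of every regular tree $j$, it selects the sign of $g_{j,i}^\top u$, for all $i$.

**Lemma 5.** *The bases can be chosen so that the following holds with probability at least $1-e^{-cd}$ over $A$. Eq. 6 is satisfied, no $g_{j,i}^\top u$ is zero, and $B_{22}\ge\kappa$ for every steered policy of type $1$.*

*Proof.* Fix $A$ satisfying Eq. 6, and draw the bases independently and uniformly. Almost surely no $g_{j,i}^\top u$ vanishes. Define

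$$z=\frac1{p^2\sqrt p}\sum_{j\text{ regular}}\ \sum_{i=1}^\ell\mathrm{sign}(g_{j,i}^\top u)\,g_{j,i}.$$

This is an average of $p^2$ i.i.d. vectors of norm at most $1$, one for each basis. Their law is invariant under the orthogonal maps that fix $u$, so $\mathbb Ez=\lambda u$ for some $\lambda$. The same averaging of signs recovers a direction in one-bit compressed sensing [12].

A uniform unit vector $g$ satisfies $\sqrt p\,\mathbb E|g^\top u|\ge\sqrt{2/\pi}$. In each basis, the irregular groups contain at most $p/16$ vectors. By Cauchy-Schwarz, these contribute at most $1/4$ to $p^{-1/2}\sum_g|g^\top u|$. Hence

$$\lambda\ge\sqrt{2/\pi}-1/4>1/2.$$

We have $\mathbb E\|z-\lambda u\|\le1/p$, and changing one basis moves $z$ by at most $2/p^2$. By the bounded differences inequality, with probability at least $1-e^{-p/8}$,

$$\|z-\lambda u\|\le p^{-1/2}\le\ell^{-1/2}.\tag{13}$$

By Fubini's theorem, we can fix bases for which Eqs. 6 and 13 hold, and no $g_{j,i}^\top u$ vanishes, with probability at least $1-e^{-cd}$ over $A$.

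Now take a steered policy of type $1$. Its leaves satisfy

$$\frac1J\sum_{j\text{ regular}}\phi_j=h\sqrt{\ell/p}\;z.$$

By Jensen's inequality, $J^{-1}\sum_j(\phi_j^\top w)^2\ge(h^2\ell/p)(z^\top w)^2$ for every $w$. Eqs. 5 and 13 then give

$$w^\top M_1w\ge\frac{h^2}{12p}\Big(\|w\|^2+\ell(z^\top w)^2\Big)\ge\frac{h^2\ell}{24p}\Big(\frac{\|w\|}{\sqrt\ell}+|z^\top w|\Big)^2\ge\frac{h^2\ell}{96p}(u^\top w)^2.$$

Insert this in Eq. 8 with $v=e_2$ and use Eq. 12. We obtain $B_{22}\ge1/384\ge\kappa$. □

### 5.4 The Performance Bound

*Proof of Theorem 2.* Fix $A$ in the event of Lemma 5. We first show that, for all small $\zeta$, two iterations with $A$ lead from type $0$ to type $1$ and back.

Consider a policy of type $0$. On a regular tree, Eq. 12 bounds its limiting solution in absolute value by

$$h\|\Pi_j\bar w\|\le12h\sqrt{\ell/d}=12\theta\sqrt\eta<V_{\max}.$$

So truncation has no effect there. By Lemma 4, it has none on the core either.

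The values of the two children of a node at depth $i-1$ differ by $2h\ell^{-1/2}g_{j,i}^\top\bar w\ne0$. For every $\zeta>0$, the greedy action selects the child with the larger value. In the core, the jumps to the forest change the action values by $o(1)$.

There are finitely many policies, and all the limiting comparisons just used are strict. Hence, for all small $\zeta$, every greedy successor of a policy of type $0$ is a steered policy of type $1$. By Lemmas 5 and 4, if this successor is evaluated with the same $A$, then each of its own greedy successors has type $0$.

If $\ell=1$, Eq. 9 gives $B_{22}\ge\kappa$ for every policy of type $1$, steered or not. One iteration with $A$ then exchanges the two types, whichever matrix produced the current policy.

Let $\mathcal S$ be the set of matrices that, with and without truncation, have the two-step property above, or the exchange property if $\ell=1$. Every $A$ in the event of Lemma 5 belongs to $\mathcal S$ for all small $\zeta$. By Fatou's lemma, and after decreasing $c$, the probability of $\mathcal S$ is at least $1-e^{-cd}$ for all small $\zeta$.

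Take $V_{-1}=V_{\max}\mathbf 1_{x_0}$, whose greedy policies have type $0$. Under the hypotheses of the theorem, $\pi_k$ has type $k\bmod2$ for all $k\le K$.

It remains to bound the loss of the two types. In the isolated core, the law of the times of the visits to $y$ does not depend on the policy. The policy that always switches pays no cost. From $x_0$, a policy of either type pays at least $c_1$ at every step after the first, until a restart. Its loss at $x_0$ is therefore at least

$$\frac{\bar\gamma c_1}{1-\bar\gamma}\ge cH^2\theta.$$

By continuity this remains true for small $\zeta$, and we fix such a $\zeta$. Then

$$\|V^*-V^{\pi_K}\|_\sigma\ge c\sqrt{\Gamma\eta}\,H^2\theta=c\min\Big\{H^2\sqrt{\Gamma\ell/d},\ \frac{\delta V_{\max}}4\sqrt{\Gamma\eta}\Big\}.$$

Since $m=2$ and $\Gamma\eta=\min\{1,\delta\Gamma/(9H)\}$, this is Eq. 2. □

**Corollary 1.** *Let $\Gamma\ge6$, $V_{\max}\le m$, $d\ge d_0$, $N\ge d^4$, and $H\log d\le K\le e^{cd}/2$. Suppose that*

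$$H^2\sqrt\Gamma\,m\sqrt{\log N/d}\le V_{\max}\min\big(1,\sqrt{\Gamma/H}\big).$$

*Consider the largest expected loss of LSPI-RP without truncation after $K$ iterations, over all initial functions and all problems with at most $N$ states that satisfy Assumptions 1–3. Up to universal constants, it equals*

- *$H^2\sqrt\Gamma\,m/\sqrt d$ for the fresh schedule;*
- *$H^2\sqrt\Gamma\,m\sqrt{\log N/d}$ for the paired and single schedules.*

*With truncation, the same holds up to constants that depend on $\gamma$.*

*Proof.* The upper bounds follow from Theorem 1, since $\gamma^KV_{\max}\le m/d$. For the lower bounds, apply Theorem 2 with $\ell=1$ and with $\ell=\lfloor\log_2(N/(Cd^3))\rfloor$. The second value is of order $\log N$, and it is at most $d$ by the displayed condition. All $K$ matrices lie in $\mathcal S$ with probability at least $1/2$. □

**Remark 1.** Take $\gamma=1/2$, $\Gamma=6$, $m=V_{\max}$, and $\ell=d$. With high probability, a single projection of dimension $d\ge D/C$ then has loss at least $cV_{\max}$ at every iteration. On the same MDP, Theorem 1 shows that fresh projections of any dimension $d'$ reach an expected loss of $O(V_{\max}/\sqrt{d'})$. Fresh projections of constant dimension thus outperform a reused projection of dimension proportional to $D$.

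**Remark 2.** No other distribution chosen independently of the problem avoids the lower bound. Membership in $\mathcal S$ depends only on the row space of $A$. If $A$ has any law on matrices of rank $d$, and $U$ is an independent uniform orthogonal matrix, then the row space of $AU$ is uniform. So for some fixed $U$, Theorem 2 holds for that law with the features $U\phi$.

**Remark 3.** For a fixed $K$, the lower bound also applies to LSPI-RP run on long enough sample paths. The LSTD estimates converge to the solutions of Eq. 1. In a finite MDP, a policy that is greedy for a close enough estimate is also greedy for its limit. The additional failure probability therefore tends to zero with the path length. We do not quantify the length required.

## 6 Conclusions

In the large-sample limit, the independence of the projections in LSPI-RP cannot be dropped for free. In the range of Corollary 1, using each projection twice multiplies the dimension needed for a given worst-case loss by a factor of order $\log N$, and further reuse costs no more. With fresh projections, the rate $1/\sqrt d$ of [4] cannot be improved.

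Two questions remain open. **1)** Theorem 1 shows that reuse is cheap when there are few actions and every policy mixes quickly. Our example mixes very slowly, and we do not know whether the dependence on $\tau$ is tight. **2)** Our cycle starts from a chosen policy, and we do not know whether the same loss can be forced from every initialization.
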